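\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\col}{\operatorname{col}}

\title{Computational Complexity of Envy-free Seat Arrangement on Grid Graphs with One Favorite per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em Seat Arrangement Problem}, $n$ agents are assigned to the vertices of a seat graph, and an arrangement is envy-free if nobody gains by exchanging seats with another agent.
Kawase and Miyazaki proved that deciding the existence of such an arrangement on $\ell\times m$ grid graphs is NP-complete for binary preferences.
We show that, for every fixed $\ell\ge2$, this remains true when each agent likes exactly one other agent and is indifferent to the rest. For $\ell=1$ this case is easy.
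Assuming the Exponential Time Hypothesis, the best possible running time for these preferences is $2^{\Theta(\sqrt n)}$ for $\ell=2$ and $2^{\Theta(n/\log n)}$ for every fixed $\ell\ge3$, where the upper bound for $\ell\ge 3$ comes from a known algorithm.
Our proof also shows that it is NP-complete to decide whether a forest is a subgraph of a given grid with two rows.
\end{abstract}

\section{Introduction}

An instance of the {\em Seat Arrangement Problem} \cite{BHJ} consists of $n$ agents and a {\em seat graph} with $n$ vertices.
Each agent gives a numerical value to every other agent, and once everybody is seated, his utility is the total value of his neighbors.
An arrangement is {\em envy-free} if no agent can raise his utility by exchanging seats with somebody else.
The problem of deciding whether such an arrangement exists is called EFA.

EFA is NP-complete on paths, even if all values are $0$ or $1$ \cite{BCW,CCR}.
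Kawase and Miyazaki \cite{KM} proved the same for $\ell\times m$ grid graphs with any $\ell\ge2$, and asked for conditions on the preferences that make grids tractable.
Their reductions suggest a candidate.
Call $j$ a {\em favorite} of $i$ if $i$ gives value $1$ to $j$.
In their instances of EFA, the input graph is encoded by agents who have several favorites, while all remaining agents have at most one.
What happens if {\em every} agent has at most one favorite, as when each student in a classroom may name one classmate?
On a path the problem then becomes easy, so any hardness has to come from the additional rows.

{\bf Our contributions.}
We show that one additional row is enough.
For every fixed $\ell\ge2$, EFA on $\ell\times m$ grid graphs is NP-complete for binary preferences with exactly one favorite per agent.
This strengthens both envy-freeness theorems of \cite{KM}, and neither the number of favorites nor the number of rows can be lowered further unless $\mathrm{P}=\mathrm{NP}$.

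We also determine the order of the optimal exponent under the Exponential Time Hypothesis (ETH); see Table~\ref{tab:results}.
The cases $\ell=2$ and $\ell\ge3$, which have separate proofs in \cite{KM}, turn out to have different complexities.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}\hline\hline
rows & complexity & upper bound & excluded under ETH\\ \hline
$\ell=1$ & in P & $O(n)$ & \\ \hline
$\ell=2$ & NP-complete & $2^{O(\sqrt n)}$ (Thm.~\ref{thm:alg}) & $2^{o(\sqrt n)}$ (Thm.~\ref{thm:two})\\ \hline
fixed $\ell\ge3$ & NP-complete & $2^{O(n/\log n)}$ (from \cite{BNZ}) & $2^{o(n/\log n)}$ (Thm.~\ref{thm:three})\\ \hline
\end{tabular}
\caption{EFA with $n=\ell m$ agents, binary preferences, and at most one favorite per agent}\label{tab:results}
\end{table}

With one favorite per agent, the problem is to embed a sparse graph onto the grid, and our hard instances are forests of maximum degree three.
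The difficulty is that such trees can bend and fold.
We control them by counting.
On two rows, parity forces a path into each gap of one large tree.
On three or more rows, the balance between the two colors of a chessboard forces all trees to be almost straight.

{\bf Related work.}
Ceylan et al.~\cite{CCR} study EFA when each agent has a bounded number of non-zero values.
They also note that, by results of Massand and Simon \cite{MS}, EFA with an arbitrary seat graph is NP-hard when the preferences form a cycle.
The observation that an agent with one favorite must sit next to that favorite is used in \cite{BCW,KM}.

Embedding a tree in a grid with unboundedly many rows is NP-complete \cite{BC}, even for binary trees \cite{Gre}.
For a fixed number of rows, the closest result is due to Gupta et al.~\cite{GSZ}.
They prove that embedding a graph of pathwidth two in a grid with three rows is NP-hard, by packing paths into containers whose shape is essentially fixed.
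Theorem~\ref{thm:two} also packs paths into containers, and lowers the number of rows to two.
We know of no earlier hardness result for embedding in two rows.

Bodlaender et al.~\cite{BNZ} show that planar Subgraph Isomorphism has complexity $2^{\Theta(n/\log n)}$ under ETH, and Bodlaender and van der Zanden \cite{BZ1} derive lower bounds of this kind from problems on strings.
The host graphs in those reductions carry part of the instance, whereas ours are full grids.
Bodlaender and van der Zanden \cite{BZ2} also prove that packing polyominoes into a box with three rows has complexity $2^{\Theta(n/\log n)}$ under ETH, while two rows admit a strongly subexponential algorithm.
We borrow from these papers the ideas of writing strings of logarithmic length on interlocking pieces and of identifying isomorphic components in a dynamic program.
Since polyominoes are rigid, their lower bound does not carry over directly to trees.

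\section{Preliminaries}

The {\em $\ell\times m$ grid graph} has a vertex, or {\em seat}, $(r,x)$ for each row $1\le r\le\ell$ and column $1\le x\le m$.
Seats $(r,x)$ and $(r',x')$ are adjacent if $|r-r'|+|x-x'|=1$.
Let $A$ be a set of $n=\ell m$ agents, where agent $i$ gives value $p_i(j)$ to each agent $j\ne i$.
An {\em arrangement} is a bijection $\pi$ from $A$ to the seats, and $\col(i)$ denotes the column of $\pi(i)$.
The {\em utility} of $i$ is the sum of $p_i(j)$ over the agents $j$ seated next to $i$.
Agent $i$ {\em envies} $j$ if exchanging their seats strictly increases the utility of $i$, and $\pi$ is {\em envy-free} if this happens for no pair.
This can be checked in polynomial time, so EFA belongs to NP.

Preferences are {\em single-favorite} if all values are $0$ or $1$ and each agent has at most one favorite. They are given as a list of favorites.
Their {\em preference graph} is the simple undirected graph on $A$ that joins each agent to his favorite.
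An {\em embedding} of a graph onto a set of seats is a bijection that maps adjacent vertices to adjacent seats.
We regard an isolated vertex as a path.

\begin{proposition}\label{prop:emb}
For single-favorite preferences, an arrangement on a grid graph is envy-free if and only if it is an embedding of the preference graph.
Every forest without isolated vertices is the preference graph of single-favorite preferences in which each agent has exactly one favorite.
\end{proposition}

\begin{proof}
An agent who has no favorite, or sits next to his favorite, has the largest utility he can get.
Any other agent has utility $0$ and envies each neighbor of his favorite.
For the second statement, root each tree, let each non-root vertex like its parent, and let the root like one of its children.
\end{proof}

In particular, for $\ell=1$ the answer is yes exactly when every component of the preference graph is a path, which can be tested in linear time.

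In a grid with two rows, a {\em snake} through an interval of columns is a path that visits both seats of each column before it moves to the next one.
It may start in either row.
Any paths of the right total size can be seated one after another along a snake.
The next fact concerns paths that are almost stretched.

\begin{proposition}\label{prop:taut}
If a path $v_1,\dots,v_p$ embedded in a grid meets at least $p-c$ columns, then there are an integer $a$ and a sign $\sigma\in\{1,-1\}$ such that $|\col(v_j)-a-\sigma j|\le 2c$ for all $j$.
\end{proposition}

\begin{proof}
Some subpath joins the leftmost and rightmost columns met.
Hence at least $p-c-1$ of the $p-1$ steps change the column by the same amount $\sigma\in\{1,-1\}$.
These steps preserve $\col(v_j)-\sigma j$, and each other step changes it by at most $2$.
\end{proof}

ETH states that, for some $\delta>0$, 3SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$.
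Let {\em 3SAT*} be the restriction in which every clause has two or three distinct literals and every literal occurs in at most two clauses.
Such a formula has at most $2N$ clauses.
The following is standard \cite{IPZ,Tov}.

\begin{proposition}\label{prop:sat}
3SAT* is NP-complete, and under ETH it cannot be solved in time $2^{o(N)}$.
\end{proposition}

\begin{proof}
By the Sparsification Lemma \cite{IPZ}, ETH excludes time $2^{o(L)}$ for 3SAT formulas with $L$ literal occurrences.
First eliminate repeated literals in a clause, unit clauses, and variables that occur once.
Then replace the $d\ge2$ occurrences of each variable by new variables $y_1,\dots,y_d$, and add the clauses $\neg y_i\vee y_{i+1}$ with indices modulo $d$.
This preserves satisfiability and gives an instance of 3SAT* with at most $L$ variables.
\end{proof}

We translate 3SAT* into a problem on numbers, used for two rows, and a problem on strings, used for more rows.
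In both, a variable chooses one of two intervals and thereby blocks its false literal. This device is familiar from interval selection problems (see, e.g., \cite{Spi}).

An instance of {\em Gap Filling} consists of positive integers $g_1,\dots,g_k$ (the sizes of the {\em gaps}), positive integers $q_1,\dots,q_k$ (the sizes of the {\em items}), and non-negative integers $w_0,\dots,w_k$ with $w_0=w_k=0$ (the {\em weights}).
The weight $w_i$ lies between gaps $i$ and $i+1$ and must be charged to one of them, after which each gap must receive one item that fits.
Formally, we ask for $\varepsilon_0,\dots,\varepsilon_k\in\{0,1\}$ and a permutation $\tau$ such that
\begin{equation}\label{eq:gap}
q_{\tau(i)}\le \rho_i:=g_i-(1-\varepsilon_{i-1})w_{i-1}-\varepsilon_iw_i\qquad(1\le i\le k).
\end{equation}

\begin{proposition}\label{prop:gap}
An instance $\varphi$ of 3SAT* with $N$ variables can be transformed in polynomial time into an equivalent instance of Gap Filling in which $k$ and all sizes and weights are $O(N)$.
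\end{proposition}

\begin{proof}
Give each literal $\lambda$ two consecutive integers $z_\lambda-1,z_\lambda$, and each clause $C$ one integer $z_C$.
Choose these {\em points} distinct and between $2$ and $6N+1$.
Each occurrence of $\lambda$ in a clause $C$ is assigned its own point $z_{\lambda,C}\in\{z_\lambda-1,z_\lambda\}$.
The {\em capacity} $c(t)$ is $1$ if $t$ is a point of a literal, $|C|-1$ if $t=z_C$, and $0$ for all other integers.

A {\em job} $(a,b,w)$ must cover either $\{a-w+1,\dots,a\}$ or $\{b-w+1,\dots,b\}$.
Create the job $(z_y,z_{\neg y},2)$ for each variable $y$, and the job $(z_{\lambda,C},z_C,1)$ for each occurrence.
We claim that $\varphi$ is satisfiable if and only if the jobs can cover every $t$ at most $c(t)$ times.
Given a satisfying assignment, let each variable job cover the points of the false literal.
In each clause $C$, let the job of one true literal $\lambda$ cover $z_{\lambda,C}$, and let the others cover $z_C$.
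Conversely, suppose that the capacities are respected, and declare false the literals covered by variable jobs.
In each clause $C$ some job must cover its point $z_{\lambda,C}$, and then $\lambda$ is true.

For each job $(a,b,w)$, create two consecutive gaps of sizes $a$ and $b$ with the weight $w$ between them, and two items of sizes $a$ and $b$.
For each point $t$, create $c(t)$ gaps of size $t$ and $c(t)$ items of size $t-1$.
All other weights are $0$.
Interpret charging $w$ to the gap of size $a$ as covering $\{a-w+1,\dots,a\}$, and likewise for $b$.
Then for every integer $t$,
\[
|\{i:\rho_i\ge t\}|-|\{j:q_j\ge t\}|=c(t)-(\text{number of jobs covering }t).
\]
By matching gaps and items in sorted order, we see that a permutation satisfying (\ref{eq:gap}) exists exactly when the left-hand side is non-negative for all $t$.
\end{proof}

\begin{proposition}\label{prop:str}
From an instance $\varphi$ of 3SAT* with $N$ variables one can construct in polynomial time non-empty binary strings $S,W_1,\dots,W_r$ with the following properties.
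\begin{itemize}
\item[(a)] $|S|=O(N\log N)$, and the strings $W_i$ together have as many zeros and as many ones as $S$.
\item[(b)] If $\varphi$ is satisfiable, then $S$ is the concatenation of $W_1,\dots,W_r$ in some order.
\item[(c)] Suppose that for each $i$ we can choose an occurrence in $S$ of $W_i$ or its reverse, so that any two chosen occurrences share at most one position. Then $\varphi$ is satisfiable.
\end{itemize}
\end{proposition}

\begin{proof}
We begin with an alphabet consisting of the variables, the clauses, and two letters $\#$ and $*$.
For each literal $\lambda$ of a variable $y$, form the {\em segment}
\[
\#\,C\,\#\,y\,\#\,D\,\#,
\]
where $C$ and $D$ are the clauses containing $\lambda$, and $*$ stands in for a missing clause.
The {\em text} is the concatenation of the $2N$ segments.
Create a {\em word} $\#y\#$ for each variable and a word $\#C\#$ for each clause.
These words use at most $6N$ of the $8N$ letters $\#$ of the text.
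Add one-letter words until every letter occurs equally often in the words and in the text.

If $\varphi$ is satisfiable, place $\#y\#$ in the segment of the false literal of $y$, and $\#C\#$ in the segment of a true literal of $C$.
These occurrences are disjoint, and the one-letter words fill the rest of the text.
Conversely, suppose that the words have disjoint occurrences.
For each $y$, declare false the literal in whose segment $\#y\#$ is placed.
The word $\#C\#$ is placed in the segment of a literal of $C$, and this literal is true because otherwise two words would overlap.

Now give the letters distinct binary names $\beta_1\cdots\beta_d$ of a common length $d=O(\log N)$, and replace each letter by the {\em codeword}
\[
1110110\,\beta_1 0\,\beta_2 0\cdots\beta_d 0 .
\]
The text becomes $S$ and the words become $W_1,\dots,W_r$, so (a) and (b) hold.
The pattern $111$ occurs in $S$ only at the start of a codeword, and every codeword ends with $000$ or $010$.
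Hence $S$ does not contain $110111$, and so it does not contain the reverse of any $W_i$.
Moreover, every occurrence of $W_i$ consists of whole codewords.
Two such occurrences that share at most one position are disjoint, which proves (c).
\end{proof}

\section{Envy-freeness on Two Rows}

\begin{theorem}\label{thm:two}
EFA on $2\times m$ grid graphs is NP-complete for single-favorite preferences, and under ETH it cannot be solved in time $2^{o(\sqrt n)}$.
This holds even if every agent has exactly one favorite and the preference graph is the disjoint union of paths and one tree of maximum degree three.
\end{theorem}

\begin{proof}
Take the instance of Gap Filling given by Proposition~\ref{prop:gap}, and let $g^*=1+\max_i g_i$.
We construct a forest $H$ with the following components.
\begin{itemize}
\item A tree $T$. Its {\em spine} is a path that begins with $\alpha,b_0$, passes through $b_1,\dots,b_{k-1}$ in this order, and ends with $b_k,\omega$. There are exactly $2g_i+1$ spine vertices strictly between $b_{i-1}$ and $b_i$. To each $b_i$ we attach a {\em leg}, which is a pendant path with $2w_i+1$ new vertices.
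\item For each item $j$, a path $P_j$ with $2q_j+1$ vertices.
\item Two {\em long paths} with $2g^*+1$ vertices each.
\end{itemize}
The number $n$ of vertices is even and is $O(N^2)$. Set $m=n/2$.
By Propositions~\ref{prop:emb}, \ref{prop:sat} and~\ref{prop:gap}, it suffices to prove that $H$ embeds onto the $2\times m$ grid if and only if (\ref{eq:gap}) has a solution.

Suppose first that (\ref{eq:gap}) has a solution. We fill the columns from left to right.
Begin with a snake through $g^*+1$ columns, which receives one long path followed by $\alpha$, and seat $b_0$ to the right of $\alpha$.
Each $b_i$ shares its column with the first vertex of its leg.
The other $2w_i$ vertices of that leg run horizontally, to the left if $\varepsilon_i=1$ and to the right if $\varepsilon_i=0$.

To fill the columns between $b_{i-1}$ and $b_i$, put
\[
e=2(1-\varepsilon_{i-1})w_{i-1},\qquad p=2q_{\tau(i)}+1,\qquad d=\rho_i-q_{\tau(i)},\qquad e'=2\varepsilon_iw_i .
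\]
Then $d\ge0$ and $e+p+2d+e'=2g_i+1$.
After $b_{i-1}$, the spine runs straight for $e+p$ columns, whose other row holds $e$ vertices of the leg of $b_{i-1}$ and then $P_{\tau(i)}$.
Next, the spine forms a snake through $d$ columns.
Finally, it runs straight for $e'$ columns, whose other row holds $e'$ vertices of the leg of $b_i$, and enters $b_i$ in the following column (Figure~\ref{fig:two}).
After $b_k$, a snake through $g^*+1$ columns receives $\omega$ and the second long path.
Every column is full, so this is an embedding onto the $2\times m$ grid.

\begin{figure}[ht]
\centering
\begin{minipage}{0.6\textwidth}
\begin{verbatim}
 - b - s - s - s - s - s - s   u
   |                       |   |
   u - u - u   p - p - p   s - b -
\end{verbatim}
\end{minipage}
\caption{The seats from $b_{i-1}$ to $b_i$ for $e=2$, $p=3$, $d=1$, $e'=0$. The letters \texttt{s}, \texttt{u} and \texttt{p} stand for the spine, the legs and $P_{\tau(i)}$.}\label{fig:two}
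\end{figure}

Conversely, consider any embedding of $H$, and let $x_i=\col(b_i)$.
Since $b_i$ has degree three, its neighbors in $T$ occupy the seat to its left, the seat to its right, and the other seat of column $x_i$.
Call the last of these neighbors $u_i$.
It has degree at most two, so the columns $x_0,\dots,x_k$ are distinct.
The components of $T-b_i$ are the leg of $b_i$, a tree $L_i$ containing $\alpha$, and a tree $R_i$ containing $\omega$.
After $u_i$ is deleted, each of them is still connected or empty, and therefore lies on one side of column $x_i$.

For $0<i<k$, the vertices $b_{i-1}$ and $b_{i+1}$ lie on opposite sides of column $x_i$.
Indeed, suppose that $x_i<x_{i-1}<x_{i+1}$; the other cases are symmetric.
Then the spine from $b_i$ to $b_{i+1}$ meets column $x_{i-1}$.
But that column holds $b_{i-1}$ and $u_{i-1}$, both of which belong to $L_i$.
After a reflection, we may thus assume that $x_0<\dots<x_k$.
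The left neighbor of $b_0$ is then $\alpha$ or the one-vertex leg of $b_0$.
These two leaves are interchangeable, so we assume that it is $\alpha$.
Likewise, we assume that $\omega$ is the right neighbor of $b_k$.
Now, for every $0\le i\le k$, the tree $L_i-u_i$ lies to the left of column $x_i$, and $R_i-u_i$ lies to the right.

Let $h_i$ be the number of vertices of $T$ strictly to the left of column $x_i$. There are three cases.
\begin{itemize}
\item[(i)] If $u_i$ belongs to the leg, then the other $2w_i$ leg vertices lie on one side. So $h_i$ is $|L_i|$ or $|L_i|+2w_i$.
\item[(ii)] If $u_i\in L_i$, then the left neighbor of $b_i$ must belong to the leg, and the whole leg lies on the left. So $h_i=(|L_i|-1)+(2w_i+1)$.
\item[(iii)] If $u_i\in R_i$, then by symmetry the whole leg lies on the right. So $h_i=|L_i|$.
\end{itemize}
In each case, $h_i=|L_i|+2\varepsilon_iw_i$ for some $\varepsilon_i\in\{0,1\}$.
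Define $\rho_i$ from these values as in (\ref{eq:gap}).
Since $|L_i|-|L_{i-1}|=1+(2w_{i-1}+1)+(2g_i+1)$, the number of vertices of $T$ strictly between columns $x_{i-1}$ and $x_i$ is
\[
h_i-h_{i-1}-2=2g_i+1+2(1-\varepsilon_{i-1})w_{i-1}+2\varepsilon_iw_i .
\]
The number of seats there is even. It is at most $2(2g_i+1)$, because each of these columns contains a spine vertex between $b_{i-1}$ and $b_i$.
Hence the number of agents outside $T$ who sit there is odd, and is at most $2\rho_i+1$.

Columns $x_{i-1}$ and $x_i$ are filled by $T$, so these agents form one or more whole components of $H$.
A long path does not fit, as $\rho_i<g^*$.
Therefore some $P_j$ with $q_j\le\rho_i$ lies between the two columns, and we set $\tau(i)=j$.
Different values of $i$ give different paths, so $\tau$ is a permutation that satisfies (\ref{eq:gap}).
\end{proof}

The next theorem shows that the exponent $\sqrt n$ is optimal.
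It also shows that, unless $\mathrm{P}=\mathrm{NP}$, hardness on two rows requires paths of unboundedly many lengths.

\begin{theorem}\label{thm:alg}
EFA on $2\times m$ grid graphs with single-favorite preferences can be solved in time $(n\Pi)^{O(1)}$, where $\Pi=\prod_j(n_j+1)$ and $n_j$ is the number of components of the preference graph that are paths with $j$ vertices.
This time is always $2^{O(\sqrt n)}$, and it is polynomial if the path components have a bounded number of distinct lengths.
\end{theorem}

\begin{proof}
The number $\Pi$ counts the sub-multisets of the multiset of path sizes.
Each of them is a partition of an integer at most $n$, so $\Pi=2^{O(\sqrt n)}$ by the Hardy--Ramanujan estimate for the number of partitions \cite{HR}.
It remains to decide in time $(n\Pi)^{O(1)}$ whether the preference graph $H$ embeds onto the grid.
We may assume that $H$ has maximum degree at most three.
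Let $C_1,\dots,C_r$ be the components that are not paths.
If $r=0$, then $H$ can be seated along a snake, so let $r\ge1$.

A {\em slab} is obtained from a grid with two rows by removing at most one seat of the first column and at most one seat of the last column, leaving at least one column intact.
An end with a missing seat is a {\em notch}, and the {\em type} of a slab is its number of notches.
We claim that $H$ embeds onto the grid if and only if the following holds.
\begin{quote}
$(*)$ The path components can be divided into possibly empty families $Q_1,\dots,Q_r$ so that each $C_i\cup Q_i$ embeds onto a slab, and if one of these slabs has type $2$, then another has type $1$.
\end{quote}

Assume $(*)$.
Two notched ends fit together, after one slab is turned upside down if necessary.
The slabs of type $1$ are exactly those of odd size, so their number is even.
Pair them up, and insert all slabs of type $2$ between the members of one pair.
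Only rectangles remain, and we put them side by side.

Conversely, take an embedding of $H$.
A component that uses no vertical edge is a path, so each $C_i$ fills at least one column.
No other component can cross that column.
We may therefore number the components so that all columns filled by $C_i$ precede all columns filled by $C_{i+1}$.
Let $x$ be the last column filled by $C_i$, and $y$ the first column filled by $C_{i+1}$.
The part of $C_i$ to the right of column $x$ has at most one vertex in each column.
Since $C_i$ is connected, this part is empty or is a horizontal path attached to column $x$ by one edge. Call it a {\em tail}.
In the same way, $C_{i+1}$ has a tail to the left of column $y$.
All other vertices between the two columns form whole path components.

Reseat the vertices between columns $x$ and $y$ along a snake: first the tail of $C_i$, then the paths, and then the tail of $C_{i+1}$.
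Choose the starting row so that the first tail stays attached.
If necessary, turn columns $y,\dots,m$ upside down so that the second tail stays attached.
We still have an embedding.
Cut the snake just before the second tail, or at its end if that tail is empty.
Doing this for $i=1,\dots,r-1$ divides the grid into $r$ slabs, each holding one $C_i$ and some whole paths.
Every cut creates either two notches or none, so the leftmost slab with a notch, if there is one, has type $1$.
This proves $(*)$.

Next we test whether a given $C_i\cup Q$ embeds onto a given slab. There are only $O(1)$ slabs of the right size.
Describe an embedding by one {\em state} for each column $x$, consisting of the occupants of the seats of that column and the set $X_x$ of vertices in columns up to $x$. Let $X_0=\emptyset$.
A sequence of states describes an embedding if and only if the last set contains all vertices and, for each $x$,
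\begin{itemize}
\item $X_x$ is the disjoint union of $X_{x-1}$ and the occupants of column $x$, and
\item every edge leaving $X_{x-1}$ joins horizontally adjacent occupants of columns $x-1$ and~$x$.
\end{itemize}
Few states are needed.
Paths of equal length are interchangeable, so we may assume that they start, from left to right, in a fixed order.
Then there are at most $2\Pi$ possibilities for the family of components that meet $X_x$.
Such a component lies inside $X_x$ unless it meets column $x$.
Deleting the occupants of column $x$ breaks their components into at most six pieces, each of which is inside $X_x$ or disjoint from it.
Thus we can list $O(n^2\Pi)$ candidate states for each column, and the test is a reachability problem on them.

Finally, we check $(*)$ by dynamic programming over $C_1,\dots,C_r$ in any order.
We record how many paths of each length have been used and which slab types have occurred.
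There are at most $8\Pi$ records at each stage, and a transition tries at most $\Pi$ choices of $Q_i$ with the test above.
\end{proof}

\section{Envy-freeness on Three or More Rows}

With a third row, the problem is hard even without path components, and the exponent rises from $\sqrt n$ to $n/\log n$.

\begin{theorem}\label{thm:three}
For every fixed $\ell\ge3$, EFA on $\ell\times m$ grid graphs is NP-complete for single-favorite preferences, and under ETH it cannot be solved in time $2^{o(n/\log n)}$.
This holds even if every agent has exactly one favorite and the preference graph is a forest of maximum degree three in which no component is a path.
\end{theorem}

\begin{proof}
Let $\varphi$ be an instance of 3SAT*, and take the strings $S,W_1,\dots,W_r$ of Proposition~\ref{prop:str}.
Let $B$ be a sufficiently large multiple of $4$, depending only on $\ell$.
A {\em block} is a set of the form $\{(h-1)B+1,\dots,hB\}$ for an integer $h$.
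We stretch a binary string $W$ over the positions $1,\dots,B|W|$, so that its $h$th bit belongs to the $h$th block.
Such a position $x$ is {\em marked} if $x\equiv0\pmod4$, or if $x\equiv2\pmod4$ and the bit of its block is $1$.
For a set $J$ of integers, let $\mu_W(J)$ be the number of marked positions in $J$.
If $J$ is an interval inside a block with bit $\beta$, then
\begin{equation}\label{eq:density}
\bigl|\mu_W(J)-(1+\beta)|J|/4\bigr|\le1 .
\end{equation}

Set $m=B|S|$. The forest $H$ has the following components.
\begin{itemize}
\item The {\em frame}. Its spine is a path $t_1,\dots,t_m$. To $t_x$ we attach a pendant path with $\ell-3$ new vertices if $x$ is marked for $S$, and with $\ell-2$ new vertices otherwise.
\item A {\em key} $K_i$ for each $W_i$. Its spine is a path with $B|W_i|$ vertices, and we attach one leaf at each position that is marked for $W_i$.
\end{itemize}
The {\em standard position} of the frame has $t_x$ at seat $(1,x)$, with its pendant path straight below it.
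This leaves free row $\ell$ and the seats $(\ell-1,x)$ with $x$ marked (Figure~\ref{fig:three}).
Let $M$ and $M_i>0$ be the numbers of marked positions for $S$ and $W_i$.
By property (a), the spines of the keys have $m$ vertices in total, and $\sum_iM_i=M$.
Hence $H$ has exactly $n=\ell m=O(N\log N)$ vertices, and $n/\log n=O(N)$.
By Propositions~\ref{prop:emb} and~\ref{prop:sat}, it suffices to prove that $H$ embeds onto the grid if and only if $\varphi$ is satisfiable.

\begin{figure}[ht]
\centering
\begin{minipage}{0.5\textwidth}
\begin{verbatim}
 f - f - f - f - f - f - f - f
 |   |   |   |   |   |   |   |
 f   f   f   f   f   f   f   f
 |       |       |   |   |
 f   k   f   k   f   f   f   k
     |       |               |
 k - k - k - k - k - k - k - k
\end{verbatim}
\end{minipage}
\caption{The frame (\texttt{f}) and a key (\texttt{k}) along the bits $10$, drawn for $\ell=4$ and $B=4$}\label{fig:three}
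\end{figure}

If $\varphi$ is satisfiable, put the frame in its standard position, and lay the spines of the keys along row $\ell$ in the order given by property (b).
The attached leaves take exactly the free seats of row $\ell-1$.

Conversely, consider any embedding of $H$.
From now on, $O(1)$ stands for a quantity bounded in terms of $\ell$ alone, independently of $B$, $\varphi$ and the embedding.
We write $u\approx v$ for $|u-v|=O(1)$.
In four steps, we show that each key matches $S$ up to errors of this size, which are too small to change a bit.

{\bf Step 1. Colors are balanced in every interval of columns.}
Color the seat $(y,x)$ black if $\ell-y+x$ is even, and white otherwise.
Give each frame vertex the color of its standard seat.
In each key, color the spine vertices at even positions black and all other vertices white.
This is a proper coloring of $H$.
The key $K_i$ has $M_i$ more white vertices than black ones.
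Since $m$ is even, both the grid and row $\ell$ have equally many seats of the two colors.
The $M$ free seats of row $\ell-1$ are white, so the frame has $M$ more black vertices than white ones.

On each tree, the embedding either preserves all colors or exchanges all of them.
Record this by a sign $s$ for the frame and a sign $s_i$ for $K_i$.
Counting the seats of each color gives $sM-\sum_is_iM_i=0$.
As $M=\sum_iM_i$ and all $M_i$ are positive, every $s_i$ equals $s$.
Thus the colors of the agents form a chessboard pattern on the whole grid.
In particular, in any interval of columns, the numbers of black and white agents differ by at most one.

{\bf Step 2. The frame is close to its standard position.}
Split each key into {\em groups}, each consisting of the spine vertices at positions $4j-3,\dots,4j$ and their attached leaves.
A group is connected, and it has two black vertices and three or four white ones.

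Suppose that the first $a$ columns contain no frame vertex.
At most $\ell$ edges leave these columns, so at most $\ell$ groups lie partly inside and partly outside them.
If $h$ groups lie entirely inside, then the white agents there outnumber the black ones by at least $h-2\ell$.
Step~1 gives $h\le2\ell+1$.
Hence $a\ell\le6(h+\ell)\le18\ell+6$, and $a\le20$.
The same bound holds at the right end, so the frame, being connected, meets at least $m-40$ columns.

Each frame vertex is within distance $\ell-2$ of the spine, so the spine meets $m-O(1)$ columns.
Apply Proposition~\ref{prop:taut}, and reflect the grid if necessary so that the sign is $1$.
Since $\col(t_1)\ge1$ and $\col(t_m)\le m$, we obtain $\col(t_x)\approx x$ for all $x$.
Therefore every frame vertex sits within $O(1)$ columns of its standard seat.

Let $I$ be any interval of columns.
The set of frame vertices seated in $I$ differs in only $O(1)$ elements from the set of those whose standard seats are in $I$.
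The standard position leaves $|I|+\mu_S(I)$ seats of $I$ free, and $|I|/2+O(1)$ of them are black.
Together with Step~1, this gives
\begin{align}
(\text{number of key vertices in }I)&\approx|I|+\mu_S(I),\label{eq:all}\\
(\text{number of black key vertices in }I)&\approx|I|/2.\label{eq:black}
\end{align}

{\bf Step 3. Each key is almost straight and follows the marks of the frame.}
Fix a key $K$ with string $W$ and spine $v_1,\dots,v_p$.
For a non-empty interval $J\subseteq\{1,\dots,p\}$, let $K[J]$ consist of the vertices $v_j$ with $j\in J$ and their attached leaves.
Let $I=\{\col(v_j):j\in J\}$, which is an interval with $|I|\le|J|$.
All black vertices of $K[J]$ sit in $I$, and there are $|J|/2+O(1)$ of them.
By (\ref{eq:black}),
\begin{equation}\label{eq:alone}
|I|\approx|J|,\text{ and only $O(1)$ black key vertices outside $K[J]$ sit in $I$.}
\end{equation}

Consider a white key vertex outside $K[J]$ that sits in $I$.
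It has a black neighbor in its own key.
That neighbor belongs to $K[J]$, or is one of the $O(1)$ vertices in (\ref{eq:alone}), or sits in one of the two columns bordering $I$.
The first case occurs for at most two white vertices.
Degrees are at most three, so the other cases also account for only $O(1)$ white vertices.
On the other hand, a vertex of $K[J]$ that does not sit in $I$ sits in a bordering column.
The number of key vertices in $I$ is therefore $|J|+\mu_W(J)+O(1)$.
Comparing this with (\ref{eq:all}) and using $|I|\approx|J|$, we get $\mu_W(J)\approx\mu_S(I)$.

By (\ref{eq:alone}) for the whole spine and Proposition~\ref{prop:taut}, there are an integer $a$ and a sign $\sigma$ such that $\col(v_j)\approx a+\sigma j$ for all $j$.
The endpoints of $I$ are then within $O(1)$ of those of $a+\sigma J=\{a+\sigma j:j\in J\}$. Hence
\begin{equation}\label{eq:match}
\mu_W(J)\approx\mu_S(a+\sigma J)\quad\text{for every interval }J\subseteq\{1,\dots,p\}.
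\end{equation}

{\bf Step 4. Rounding gives exact occurrences.}
Choose an integer $a'$ with $|a'-a|\le B/2$ such that $a'\equiv0\pmod B$ if $\sigma=1$, and $a'\equiv1\pmod B$ if $\sigma=-1$.
The map $j\mapsto a'+\sigma j$ sends blocks onto blocks.
Let $J_0$ be a block of $W$, let $Z=a'+\sigma J_0$, and let $J=\{j\in J_0:a+\sigma j\in Z\}$.
Then $J$ is an interval with $|J|\ge B/2$.
Since $a+\sigma j\approx\col(v_j)$, all but $O(1)$ elements of $a+\sigma J$ lie between $1$ and $m$.
For large $B$, it follows that $Z$ is one of the blocks of $S$.
If the bits of $J_0$ and $Z$ were different, then (\ref{eq:density}) would give
\[
|\mu_W(J)-\mu_S(a+\sigma J)|\ge B/8-2,
\]
which contradicts (\ref{eq:match}) for large $B$.
Thus the images of the blocks of $W$ form an occurrence in $S$ of $W$ or its reverse.
Choose this occurrence for $K$.
As an interval of columns, it has endpoints within $B/2+O(1)$ of those of the interval met by the spine of $K$.

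Suppose that the occurrences chosen for two different keys $K$ and $K'$ share at least two bits, that is, at least $2B$ columns.
Then the two spines meet a common interval of at least $B-O(1)$ columns.
The spine of $K'$ has a subpath that crosses this interval and stays inside it, and this subpath has at least $B/2-O(1)$ black vertices.
For large $B$, this contradicts (\ref{eq:alone}) for the whole spine of $K$.

None of the $O(1)$ terms depends on $B$, so one value of $B$, determined by $\ell$, meets all three requirements of this step.
The chosen occurrences then satisfy the hypothesis of property (c), and $\varphi$ is satisfiable.
\end{proof}

The matching upper bound is a direct consequence of earlier work.

\begin{proposition}
For every fixed $\ell$, EFA on $\ell\times m$ grid graphs with single-favorite preferences can be solved in time $2^{O(n/\log n)}$.
\end{proposition}

\begin{proof}
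Bodlaender et al.~\cite{BNZ} prove the following for every fixed graph $F$ and every fixed $\epsilon>0$.
Whether an $F$-minor-free graph with $k$ vertices is a subgraph of a graph with $n$ vertices and treewidth $t$ can be decided in time $2^{O(k^\epsilon t+k/\log k)}n^{O(1)}$.
Each component of our preference graph has at most one cycle, so this graph is $K_5$-minor-free.
The grid has treewidth at most $\ell$.
Take $k=n$ and $\epsilon=1/2$, and apply Proposition~\ref{prop:emb}.
\end{proof}

\section{Conclusion}

Allowing only one favorite per agent makes EFA easy on a path, but leaves it NP-complete on grids with any fixed number $\ell\ge2$ of rows.
Under ETH, the optimal exponent has order $\sqrt n$ for two rows and $n/\log n$ for each fixed larger number of rows.
In our hard instances, an arrangement is envy-free exactly when every agent has utility $1$, so the same lower bounds hold for maximizing the minimum utility or the total utility.

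Our results do not cover exchange-stability, the other notion studied in \cite{KM}.
It would be interesting to know whether single-favorite preferences always admit an exchange-stable arrangement on a grid.
Since the block length in Theorem~\ref{thm:three} grows with $\ell$, we also leave open the optimal exponent of single-favorite EFA on square grids.

\end{document}
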